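# Sharp High-Probability Regret for Generalized Risk-Averse Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits whose arms are ranked by a function of the mean and the variance, and ask how small a regret can be guaranteed with probability $1-\delta$. We prove a horizon-free bound with an explicit constant in front of $\ln(1/\delta)$. For continuous functions and non-degenerate instances, this constant is exactly optimal for two arms. For any number of arms it is exactly optimal among algorithms with asymptotically optimal expected regret, and within a factor of two of optimal in general. We extend the bound to monotone and to weakly continuous risk measures.

## 1 Introduction

In a risk-averse bandit problem a learner repeatedly samples one of $K$ unknown loss distributions. Each pull of arm $i$ costs the gap $\Delta_i$ between its risk and the smallest risk, and the total cost after $n$ rounds is the regret $\mathcal R_n$. A learner who cares about risk will usually want this cost to be small with high probability, and not only on average.

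Zimin, Ibsen-Jensen and Chatterjee [20] gave such a guarantee when the risk is a continuous function $f$ of the mean and the variance. If $\varphi$ is a modulus of continuity of $f$, their main theorem says that with probability at least $1-4Kn\delta_0$ the algorithm $\varphi$-LCB has

$$\mathcal R_n\le\sum_{i:\Delta_i>0}\Delta_i\Big(1+\frac{18\ln(1/\delta_0)}{\varphi^{-1}(\Delta_i/2)^2}\Big).\tag{1}$$

They left open the constants, the lower bounds, and the extension to coherent risk measures. Later work found the optimal constant for the *expected* regret, the analogue of the one in [15, 6]. It is attained for conditional value at risk in [5], for multinomial arms in [10], and for continuous risk measures on arms with bounded densities by Chang [9].

These results do not give the sharp form of (1). Already for the mean, anytime algorithms that are optimal in expectation have polynomial regret tails [12, 17], so their regret at confidence $1-1/n$ need not be logarithmic. The right constant is also different. Take two Bernoulli arms with means $1/2$ and $1/2+\Delta$, for small $\Delta$. The optimal expected regret is about $\ln n/(2\Delta)$, while (1) gives $144\ln n/\Delta$. We show that the best guarantee at confidence $1-1/n$ is about $2\ln n/\Delta$.

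We define a curve of constants $C_s$, $0\le s\le1$, that starts at the expected-regret constant $C_0$, and prove three results about it on non-degenerate instances.

1. For every $f$, continuous or not, one algorithm has total regret at most $(C_s+o(1))\ln(1/\delta)$ with probability $1-\delta^s$, for every $s\in(0,1]$. The same algorithm improves (1) on every instance and for all parameter values.
2. We prove lower bounds. They match for the number of pulls of each arm, and hence for the regret with two arms. With more arms and a continuous risk measure, they match among algorithms that attain $C_0$. Other algorithms can beat $C_s$, but by at most a factor of two.
3. The upper bound extends to all monotone risk measures, which include the coherent ones, and to weakly continuous ones.

*Other related works.* General risk criteria are also studied in [8]. Regret deviations for the mean are studied in [4, 18], and order-optimal trade-offs between expectation and tail in [19]. The closest work is that of Fan and Glynn [12], extended by Panda and Agrawal [17]. They find tail exponents for the mean at regret levels above $(\ln n)^{1+\gamma}$, and [12] leaves the level $\ln n$ for future work. That is the level studied here, for algorithms that are told $\delta$.

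The form of our algorithm is known. It is the KL index policy of [7, 2], used with a risk measure as in [16] and run at fixed confidence as in [1]. Our contribution is the constant $C_s$, together with the upper and lower bounds.

*Organization.* Section 2 defines the problem and the constants. Section 3 states the results, Section 4 discusses what remains open, and Section 5 contains the proofs.

## 2 The problem

Let $\mathcal P$ be the set of distributions on $[0,1]$, and let $R:\mathcal P\to\mathbb R$ be a known Borel risk measure. An instance is a tuple $\nu=(\nu_1,\dots,\nu_K)\in\mathcal P^K$ with $K\ge2$. The $m$-th pull of arm $i$ returns $X_{i,m}\sim\nu_i$, and all these samples are independent. We write $\hat\nu_{i,m}$ for the empirical distribution of the first $m$ samples of arm $i$, and $T_i(n)$ for its number of pulls in $n$ rounds. Put

$$R_\star=\min_iR(\nu_i),\qquad \Delta_i=R(\nu_i)-R_\star,\qquad S=\{i:\Delta_i>0\},\qquad \mathcal R_n=\sum_{i\in S}\Delta_iT_i(n).$$

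We allow $n=\infty$. The algorithm receives a confidence parameter $\delta\in(0,1)$, and $L=\ln(1/\delta)$. Limits are taken as $\delta\to0$ with the instance fixed.

With the conventions $\inf\emptyset=\infty$ and $\sup\emptyset=0$, define

$$D_r(q)=\inf\{\mathrm{KL}(q,p):R(p)<r\},$$

$$N_i(a,r)=\sup\{u>0:\ u\,\mathrm{KL}(q,\nu_i)\le a\ \text{ and }\ uD_r(q)\le1\ \text{ for some }q\in\mathcal P\},$$

$$C_s(r)=\sup\Big\{\sum_{i\in S}\Delta_iN_i(a_i,r):\ a_i\ge0,\ \sum_{i\in S}a_i\le s\Big\}.$$

When $r=R_\star$ we write $D$, $N_i(a)$ and $C_s$.

To interpret these quantities, take a pair $(u,q)$ as in the definition of $N_i(a)$. With probability at least about $\delta^a$, the first $uL$ samples of arm $i$ look like $q$. Such samples cannot exclude, at level $\delta$, that the arm is the best one. In $C_s$ the arms share a total exponent $s$.

At one end, $C_0=\sum_{i\in S}\Delta_i/D(\nu_i)$ is the constant of [6]. At the other, $1/N_i(1)$ is the infimum of the Chernoff information between $\nu_i$ and a distribution of risk below $R_\star$. In between, $N_i$ follows Hoeffding's trade-off between error exponents [14]. Replacing $u$ by $u/t$ shows that for $t\ge1$,

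$$N_i(a,r)\le N_i(ta,r)\le tN_i(a,r),\qquad C_s(r)\le C_{ts}(r)\le tC_s(r).\tag{2}$$

**Definition 1.** An instance is *regular* if $D(q)=0$ for every $q$ that has risk $R_\star$ and is mutually absolutely continuous with one of the arms.

This excludes local minima of the risk at the level $R_\star$. Remark 1 shows that the condition is mild, and Example 1 shows that it cannot be dropped.

A lower bound must exclude algorithms that simply guess the best arm. Fix horizons $n=n(\delta)$ with $n/L\to\infty$, for instance $\delta=1/n$. Algorithms may be randomized and may know $n$.

**Definition 2.** An algorithm is *reliable* if, for every instance and every $\varepsilon>0$, we have $\mathbb P[\mathcal R_n>\varepsilon n]\le\delta^{1-\varepsilon}$ for all small $\delta$. It is *optimized* if, in addition, $\mathbb P[T_i(n)>uL]\to0$ on every regular instance, for all $i\in S$ and $u>N_i(0)$.

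Reliability asks only for sublinear regret at roughly the stated confidence. By (1), $\varphi$-LCB with $\delta_0=n^{-2}$ is reliable for $\delta=1/n$. The second term is adapted from [12].

## 3 Our Results

We first treat functions of the mean and the variance. We then give lower bounds for arbitrary risk measures, and finally extend the upper bound.

### 3.1 Continuous and discontinuous functions

In this subsection $R(p)=f(\mu(p),\sigma^2(p))$ for an arbitrary Borel function $f$. We need two lemmas. The first is proved by the mixture-martingale method of [2, 3].

**Lemma 1.** *Fix an arm $i$ and an integer $d\ge1$. With probability at least $1-\delta/2$, for every $m\ge1$ there is a $p\in\mathcal P$ with the same first $d$ moments as $\nu_i$ and*

$$m\,\mathrm{KL}(\hat\nu_{i,m},p)<\ln(2e/\delta)+d\ln(m+1).$$

**Lemma 2.** *Let $p$ have positive variance and let $\varepsilon\in(0,1)$. Every $p'$ whose mean and variance are close enough to those of $p$ has the same mean and variance as $(1-\varepsilon)p+\varepsilon w$ for some $w\in\mathcal P$.*

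**Remark 1.** Suppose that the optimal arms have positive variance. Suppose also that $R_\star$ is not the value of $f$ at a local minimum over the attainable mean–variance pairs. Then the instance is regular, by Lemma 2 and inequality (4) below. There are at most countably many such values, since each is the minimum of $f$ on a member of a countable base.

> **The KL-LCB algorithm**
>
> **Parameters:** thresholds $\beta_1,\beta_2,\dots$ depending on $\delta$.
>
> The index of arm $i$ after $m$ samples is $\ell_{i,m}=\inf\{R(p):m\,\mathrm{KL}(\hat\nu_{i,m},p)<\beta_m\}$.
>
> 1. Pull each arm once.
> 2. In each later round $t$, pull an arm that minimizes $\ell_{i,T_i(t-1)}$.

The events $\{\ell_{i,m}<r\}$ are analytic, so the indices are universally measurable. In this subsection we take $\beta_m=b+2\ln(m+1)$, where $b=\ln(2e/\delta)$.

**Theorem 1 (Sharp upper bound).** *Let the instance be regular and let $s\in(0,1]$. For every $i\in S$, $u>N_i(s)$ and $x>C_s$, and all small $\delta$, KL-LCB satisfies*

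$$\mathbb P[T_i(\infty)>uL]\le\delta^s\qquad\text{and}\qquad\mathbb P[\mathcal R_\infty>xL]\le\delta^s.\tag{3}$$

*Moreover, $N_i(s)\to N_i(0)$ as $s\to0$, and for $\delta=1/n$ we have $\limsup_n\mathbb E[\mathcal R_n]/\ln n\le C_0$.*

The algorithm does not depend on $s$. It also has a bound for each fixed $\delta$. Define

$$c_i=\sup_{r>R_\star}\ \inf\ \max\{\mathrm{KL}(q,p_0),\mathrm{KL}(q,p)\},$$

where the infimum is over all $q$, all $p_0$ with the mean and variance of $\nu_i$, and all $p$ with $R(p)<r$. Note that $N_i(1)\le1/c_i$.

**Theorem 2 (Fixed confidence).** *Suppose that $c_i>0$ for all $i\in S$. With probability at least $1-K\delta/2$, for all $n$ simultaneously, KL-LCB satisfies*

$$\mathcal R_n\le\sum_{i\in S}\Delta_i\min\Big\{1+\frac{b+2\ln n}{c_i},\ \ 2+\frac{2b+4\ln_+(4/c_i)}{c_i}\Big\}.$$

**Efficiency.** The mean and the variance are both 1-Lipschitz in total variation. By Pinsker's inequality, $c_i\ge z^2/8$ whenever the infimum of $f$ over the $\ell_1$-ball of radius $z$ around $(\mu(\nu_i),\sigma^2(\nu_i))$ exceeds $R_\star$. We compare with [20] in four cases.

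1. **Continuous functions.** Take $z=\varphi^{-1}(\Delta_i/2)$ and $\delta=8n\delta_0$, where $\delta_0<1/(4Kn)$. Then $b+2\ln n\le2\ln(1/\delta_0)$. So Theorem 2 implies (1) with 16 in place of 18, at the same confidence. It also shows that KL-LCB is reliable. By Theorem 1 it is then optimized.

2. **Discontinuous functions.** If $f$ is continuous near each arm, as assumed in [20, Theorem 2], then all $c_i$ are positive. No preliminary phase is needed. In general, by (2) and Theorem 1, $C_s$ is finite on a regular instance exactly when $D(\nu_i)>0$ for all $i\in S$.

3. **Mean plus standard deviation.** Let $f(x,y)=x+\lambda\sqrt y$. In terms of densities, $\sigma(p)=\min_{c\in[0,1]}\|(x-c)\sqrt p\|_2$. Hence $|\sigma(p)-\sigma(q)|\le\|\sqrt p-\sqrt q\|_2\le\sqrt{\mathrm{KL}(q,p)}$, and $c_i\ge\Delta_i^2/(4(1+|\lambda|)^2)$. The coefficient of the logarithm is of order $1/\Delta_i$, against $1/\Delta_i^3$ in (1).

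4. **The mean.** Take one Bernoulli arm with mean $1/2$ and $k$ arms with mean $1/2+\Delta$. Pinsker's inequality gives $N_i(a)\le(1+\sqrt a)^2/(2\Delta^2)$, so
$$C_s\le\frac{(\sqrt k+\sqrt s)^2}{2\Delta}.$$
The ratio of the two sides tends to 1 as $\Delta\to0$: take $a=s/k$ and $q$ Bernoulli with mean $1/2+\Delta/(1+\sqrt a)$. The coefficient of $\ln n$ in (1), with $\delta_0=n^{-2}$, is $144k/\Delta$.

### 3.2 Lower bounds

**Theorem 3.** *Take any risk measure, any reliable algorithm, any instance and any $s\in(0,1]$.*

*(a) If $i\in S$ and $u<N_i(s)$, then $\mathbb P[T_i(n)>uL]>\delta^s$ for all small $\delta$. If $u<N_i(0)$, this probability tends to 1.*

*(b) If $x<C_s/2$, then $\mathbb P[\mathcal R_n>xL]>\delta^s$ for all small $\delta$.*

*(c) If $R$ is continuous in total variation, the instance is regular and the algorithm is optimized, then (b) holds for every $x<C_s$.*

For $\delta=1/n$, part (c) covers every algorithm that is asymptotically optimal in expectation. By this we mean that $\mathbb E[\mathcal R_n]\le n^{o(1)}$ on all instances and $\limsup\mathbb E[T_i(n)]/\ln n\le N_i(0)$, $i\in S$, on regular ones. Such an algorithm is reliable by Markov's inequality. The second claim of (a), together with the bound on $\mathbb E[T_i(n)]$, then shows that it is optimized.

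Theorems 1–3 give the sharp form of (1).

**Corollary 1.** *Let $f$ be continuous, let the instance be regular, and let $s\in(0,1]$. Under KL-LCB, the $(1-\delta^s)$-quantiles of $T_i(n)$, $i\in S$, and of $\mathcal R_n$ are*

$$(N_i(s)+o(1))L\qquad\text{and}\qquad(C_s+o(1))L.$$

*No reliable algorithm has a smaller first constant. No optimized algorithm has a smaller second constant, and for $K=2$ no reliable algorithm does.*

The next two examples show that the restrictions are needed.

**Example 1 (Regularity).** Let $f(x,y)=\max\{x,1/2\}$, and take Bernoulli arms with means $1/4$ and $3/4$, in either order. No distribution has risk below $R_\star$, so $C_1=0$.

Run any algorithm for $t=\lfloor L\rfloor$ rounds on two fair coins. Some arm is pulled at least $t/2$ times with probability at least $1/2$. Now give that arm mean $3/4$ and the other mean $1/4$. Each history keeps at least a fraction $2^{-t}$ of its probability. So the regret is at least $t/8$ with probability at least $2^{-t-1}$, which exceeds $\delta$ for small $\delta$. Thus no algorithm satisfies (3) for both orders.

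**Example 2 (Three arms).** Let $f(x,y)=g(x)$, where $g$ is continuous and strictly increasing with $g(1/2)=0$, $g(3/4)=1$ and $g(1)=10^5$. Take Bernoulli arms with means $1/2$, $3/4$ and $1$. This instance is regular. Yet there is a reliable algorithm whose regret on it is at most $(C_1-4)L$ with probability at least $1-\delta$, for small $\delta$.

The algorithm, given in Section 5, takes extra samples of arm 2. If they disagree with the earlier ones, it has seen an event that is rare on every instance. It can then afford to explore arm 3 less.

### 3.3 General risk measures

Write $p\preceq p'$ if $p([x,1])\le p'([x,1])$ for all $x$. Call $R$ *monotone* if $p\preceq p'$ implies $R(p)\le R(p')$. Quantiles, distortion risk measures, and law-invariant coherent or convex risk measures are monotone. We now run KL-LCB with

$$\beta_m=L+16(L+m)^{2/3}.$$

The next lemma justifies this threshold. Its proof uses the classical description of convex minorants by gamma variables; see [13].

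**Lemma 3.** *Fix an arm $i$. With probability at least $1-\delta/2$, for every $m\ge1$ there is a $p\preceq\nu_i$ with $m\,\mathrm{KL}(\hat\nu_{i,m},p)<\beta_m$.*

**Theorem 4.** *Let $R$ be monotone or weakly continuous. On every instance and for every $r>R_\star$, the bounds (3) hold with $N_i(s,r)$ and $C_s(r)$ in place of $N_i(s)$ and $C_s$. They hold with $N_i(s)$ and $C_s$ themselves in each of the following cases:*

*(a) $R$ is monotone and the instance is regular;*

*(b) $R_\star$ lies outside a countable set determined by $R$ and the suboptimal arms.*

If $R$ is also lower semicontinuous in total variation, this algorithm is reliable. Indeed, for $r<R(\nu_i)$ the set $\{R<r\}$ then lies at some distance $t>0$ from $\nu_i$, and Pinsker's inequality gives $N_i(1,r)\le2/t^2$. Theorem 3 supplies the corresponding lower bounds.

## 4 Conclusion and discussion

The constant $C_1$ plays for high-probability regret the role that $C_0$ plays for expected regret. For continuous functions of the mean and the variance, one index policy attains both constants and every $C_s$ between them.

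With two or more suboptimal arms, we have not determined the best regret constant over *all* reliable algorithms. In the setting of Corollary 1 it lies between $C_s/2$ and $C_s$, and Example 2 shows that it can be smaller than $C_s$. We also give no rate for the $o(1)$ terms, and we do not address the cost of computing the index.

## 5 Proofs

We use the joint convexity of KL, its joint weak lower semicontinuity, and data processing. With $h$ the binary entropy, we also use the standard inequalities

$$\mathrm{KL}(q,(1-\varepsilon)p+\varepsilon w)\le\mathrm{KL}(q,p)-\ln(1-\varepsilon),\tag{4}$$

$$(1-\varepsilon)\mathrm{KL}(q,p)\le\mathrm{KL}((1-\varepsilon)q+\varepsilon w,p)+h(\varepsilon).\tag{5}$$

For $F\subseteq\mathcal P$, let $\overline F$ be its closure under setwise convergence. Sanov's theorem in this topology [11] states, with outer probability if necessary, that

$$\limsup_{m\to\infty}\frac1m\ln\mathbb P[\hat\nu_{i,m}\in F]\le-\inf_{q\in\overline F}\mathrm{KL}(q,\nu_i).\tag{6}$$

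**Proof (Lemma 1).** We drop the index $i$. Let $V$ be the space of polynomials of degree at most $d$, restricted to the support of $\nu$. Let $H=\{g\in V:g\ge0,\ \nu(g)=1\}$. This set is convex and has dimension $k\le d$. It is compact because $\nu(|g|)$ is a norm on $V$.

Let $M_m$ be the average of $\prod_{j\le m}g(X_j)$ over $g$ uniform in $H$. It is a nonnegative martingale with $M_0=1$. By Ville's inequality, with probability at least $1-\delta/2$ we have $M_m<2/\delta$ for all $m$.

Fix $m$, and let $g^*$ maximize the product over $H$. The maximum is at least 1, since $1\in H$. The set $(mg^*+H)/(m+1)\subseteq H$ has relative volume $(m+1)^{-k}$, and on it the product is at least $e^{-1}$ times the maximum. Hence

$$\sum_{j\le m}\ln g^*(X_j)<\ln(2e/\delta)+d\ln(m+1).$$

Let $p_0$ be the measure that puts mass $1/(mg^*(X_j))$ at each $X_j$. First-order optimality of $g^*$ gives $p_0(g)\le1=\nu(g)$ for all $g\in H$. So $\nu-p_0$ is a positive linear functional on $V$. Since $V$ contains the constants, the M. Riesz extension theorem represents it by a nonnegative measure $w$.

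Then $p=p_0+w$ has the same moments of orders $0,\dots,d$ as $\nu$. As $p\ge p_0$, we have $m\,\mathrm{KL}(\hat\nu_m,p)\le\sum_j\ln g^*(X_j)$. ∎

**Proof (Lemma 2).** The attainable pairs of first and second moments form the set $\Theta=\{(y,z):y^2\le z\le y\}$. Let $\theta$ and $\theta'$ be the pairs of $p$ and $p'$. We need $\theta+(\theta'-\theta)/\varepsilon\in\Theta$.

A constraint that is strict at $\theta$ holds at this point once $\theta'$ is close to $\theta$. The constraint $y^2\le z$ is strict at $\theta$ by assumption. If the linear constraint $z\le y$ is tight at $\theta$, it holds at the new point because it holds at $\theta'$. ∎

The following lemma is the common part of Theorems 1 and 4.

**Lemma 4.** *Suppose that $\beta_{\lfloor uL\rfloor}/L\to1$ for each $u>0$. Let $r'\le r$ satisfy the following two conditions.*

*(A) For small $\delta$, with probability at least $1-\delta/2$, all indices of a fixed optimal arm are below $r'$.*

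*(B) Let $\kappa,\varepsilon>0$, $i\in S$ and $q\in\overline{\{D_{r'}\le\kappa\}}$. Then some $q'$ has $D_r(q')\le\kappa+\varepsilon$ and $\mathrm{KL}(q',\nu_i)\le\mathrm{KL}(q,\nu_i)+\varepsilon$.*

*Then (3) holds with $N_i(s,r)$ and $C_s(r)$ in place of $N_i(s)$ and $C_s$.*

**Proof.** For $i\in S$ let $\tau_i=\inf\{m\ge1:\ell_{i,m}\ge r'\}$. These variables are independent, and $T_i(\infty)\le\tau_i$ on the event in (A). Put

$$I_i(u)=\liminf_{\delta\to0}\ -\frac1L\ln\mathbb P[\tau_i>uL].$$

We first show that for $a>0$,

$$u>N_i(a,r)\quad\Longrightarrow\quad I_i(u)\ge a.\tag{7}$$

Choose $u'$ with $N_i(a,r)<u'<u$, and let $m=\lfloor uL\rfloor$. If $\tau_i>uL$, then $D_{r'}(\hat\nu_{i,m})<\beta_m/m$. For small $\delta$ this puts $\hat\nu_{i,m}$ in $F=\{D_{r'}\le1/u'\}$.

Every $q\in\overline F$ has $\mathrm{KL}(q,\nu_i)\ge a/u'$. Otherwise (B) would give $N_i(a,r)\ge(1/u'+\varepsilon)^{-1}$ for all small $\varepsilon$, contrary to the choice of $u'$. Now (6) gives $I_i(u)\ge ua/u'\ge a$.

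Let $u>N_i(s,r)$. By (2), $u>N_i(s',r)$ for some $s'>s$. So (7) gives $\mathbb P[T_i(\infty)>uL]\le\delta/2+\delta^{s'-o(1)}\le\delta^s$ for small $\delta$.

Let $x>C_s(r)$. By (2), we can choose $s'>s$ and $\eta>0$ with $C_{s'}(r)<x-\eta\sum_i\Delta_i$. Suppose that $\sum_{i\in S}\Delta_i\tau_i>xL$. Let $v_i$ be the largest multiple of $\eta$ strictly below $\min\{\tau_i/L,x/\Delta_i\}$. Then $v$ belongs to a fixed finite set, and

$$\tau_i>v_iL\ \text{ for all }i\in S,\qquad\sum_{i\in S}\Delta_iv_i>C_{s'}(r).$$

Any $v$ satisfying the last inequality has $\sum_iI_i(v_i)\ge s'$. If not, choose $a_i>I_i(v_i)$ with $\sum_ia_i\le s'$. Then (7) gives $v_i\le N_i(a_i,r)$ for every $i$, which contradicts the definition of $C_{s'}(r)$.

Independence and a union bound over $v$ now give $\mathbb P[\mathcal R_\infty>xL]\le\delta/2+\delta^{s'-o(1)}\le\delta^s$. ∎

**Proof (Theorem 1).** We apply Lemma 4 with $r'=r=R_\star$.

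*Condition (A).* Let $j$ be an optimal arm. By regularity there are $p_k$ with $R(p_k)<R_\star$ and $\mathrm{KL}(\nu_j,p_k)\to0$. If $\nu_j$ is a point mass, then $\hat\nu_{j,m}=\nu_j$ and (A) follows.

Otherwise, work on the event of Lemma 1 with $d=2$. Fix $m$ and let $p$ be the distribution that the lemma provides. Choose $\varepsilon>0$ with

$$m\,\mathrm{KL}(\hat\nu_{j,m},p)-m\ln(1-\varepsilon)<\beta_m.$$

The mean and variance of $p_k$ converge to those of $p$. By Lemma 2, some $(1-\varepsilon)p+\varepsilon w$ has risk $R(p_k)<R_\star$. By (4), $\ell_{j,m}<R_\star$.

*Condition (B).* We show that $\{D\le\kappa\}$ is closed under setwise convergence, so that $q'=q$ works. Let a net $q_\alpha$ in this set converge to $q$, and fix $\kappa'>\kappa$. Choose $p_\alpha$ with $R(p_\alpha)<R_\star$ and $\mathrm{KL}(q_\alpha,p_\alpha)\le\kappa'$. Along a subnet, $p_\alpha$ converges weakly to some $p$, and $\mathrm{KL}(q,p)\le\kappa'$.

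If $p$ has positive variance, Lemma 2 and (4) give $D(q)\le\kappa'-\ln(1-\varepsilon)$ for every $\varepsilon\in(0,1)$. If $p$ is the point mass at $y$, then $q=p$, so $q_\alpha(\{y\})\to1$. Inequality (5) with $\varepsilon=1-q_\alpha(\{y\})$ then gives $\limsup_\alpha\mathrm{KL}(q,p_\alpha)\le\kappa'$. In both cases $D(q)\le\kappa'$. Since $\kappa'>\kappa$ was arbitrary, the set is closed, and (3) follows.

*The limit $s\to0$.* Suppose that $N_i(a)>u>0$ for all $a>0$. Then there are $q_a$ with $D(q_a)\le1/u$ and $\mathrm{KL}(q_a,\nu_i)\le a/u$. They converge to $\nu_i$ in total variation as $a\to0$. By closedness $D(\nu_i)\le1/u$, that is, $N_i(0)\ge u$. Hence $N_i(s)\to N_i(0)$ and $C_s\to C_0$.

Finally, let $\delta=1/n$ and $C_0<\infty$. Then $C_1<\infty$ by (2). Using (3) at $s$ and at $1$, we get for large $n$

$$\mathbb E[\mathcal R_n]\le(C_s+\varepsilon)\ln n+n^{-s}(C_1+1)\ln n+\max_i\Delta_i.$$

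Divide by $\ln n$, let $n\to\infty$, and then let $s,\varepsilon\to0$. ∎

**Proof (Theorem 2).** Apply Lemma 1 with $d=2$ to every arm. On the resulting event, all indices of an optimal arm are at most $R_\star$.

Suppose that $i\in S$ is pulled when it has $m\ge1$ samples. Then $\ell_{i,m}<r$ for every $r>R_\star$. Taking $q=\hat\nu_{i,m}$ in the definition of $c_i$, with $p_0$ from Lemma 1, gives $mc_i\le\beta_m$. So $T=T_i(n)$, if positive, satisfies

$$T\le1+\frac{b+2\ln T}{c_i}.$$

The first bound follows from $T\le n$. The second follows from $\ln T\le c_iT/4+\ln(4/c_i)$ when $c_i<\infty$, and from $T\le1$ when $c_i=\infty$. ∎

For the lower bounds we use the change of measure of [15] in the following form.

**Lemma 5.** *Let $\mathbb Q$ and $\mathbb P$ be the laws of the interaction on instances $(q_i)$ and $(p_i)$, with $k_i=\mathrm{KL}(q_i,p_i)<\infty$. Let $\sigma\le n$ be a stopping time. Let $E$ be an event determined by time $\sigma$, on which $\sum_ik_iT_i(\sigma)\le aL$. Then $\mathbb P[E]\ge\delta^{a'}(\mathbb Q[E]-o(1))$ for every $a'>a$.*

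**Proof.** Choose $\eta>0$ with $(1+\eta)a<a'$. By the strong law of large numbers,

$$W=\sum_{i:k_i>0}\ \sup_{m\ge0}\ \sum_{j\le m}\Big(\ln\frac{dq_i}{dp_i}(X_{i,j})-(1+\eta)k_i\Big)$$

is finite $\mathbb Q$-almost surely. Its law does not depend on $\delta$. On $E$, the log-likelihood ratio $Z$ of the history up to $\sigma$ is at most $(1+\eta)aL+W$. So $\mathbb Q[E,\ Z>a'L]\to0$. The claim follows from $\mathbb P[E]\ge\mathbb E_{\mathbb Q}[e^{-Z};E]$. ∎

**Proof (Theorem 3).** We may assume $u,x>0$. Throughout, $S$, $\Delta_i$, $R_\star$ and $\mathcal R_n$ refer to the given instance $\nu$, whose law is $\mathbb P$.

Let $\mathbb Q$ be the law on any instance $(q_j)$, and suppose that $uD(q_i)<1$. We claim that

$$\mathbb Q\Big[T_i(n)\le uL\ \text{ and }\sum_{j\ne i:\,R(q_j)\ge R_\star}T_j(n)\ge n/2\Big]\to0.\tag{8}$$

Choose $p$ with $R(p)<R_\star$ and $u\,\mathrm{KL}(q_i,p)<1$. On the instance obtained by replacing $q_i$ with $p$, the event in (8) forces regret at least $(R_\star-R(p))n/2$. By reliability it has probability at most $\delta^{1-o(1)}$ there. Lemma 5 with $\sigma=n$ and some $a'<1$ gives (8).

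*Part (a).* Since $u<N_i(s)$, some $q_i$ has $uD(q_i)<1$ and $u\,\mathrm{KL}(q_i,\nu_i)<s$. Let $\mathbb Q$ be the law after replacing $\nu_i$ alone by $q_i$. All other arms have risk at least $R_\star$, and $L=o(n)$. So (8) gives $\mathbb Q[T_i(n)>uL]\to1$.

Apply Lemma 5 with some $a'<s$, stopping when $T_i$ first exceeds $uL$, or at time $n$. This gives the first claim. For the second, take $q_i=\nu_i$.

*Part (b).* By the definition of $C_s$, and after slightly decreasing the $u_i$, there are $J\subseteq S$ and pairs $(u_i,q_i)$, $i\in J$, such that

$$u_iD(q_i)<1,\qquad\sum_{i\in J}u_ik_i<s,\qquad\text{where }k_i=\mathrm{KL}(q_i,\nu_i),\tag{9}$$

and $Y=\sum_{i\in J}\Delta_iu_i>2x$. Let $J'=\{i\in J:k_i\le2s\Delta_i/Y\}$. By (9), the arms of $J\setminus J'$ contribute at most $Y/2$ to $Y$. Hence $\sum_{i\in J'}\Delta_iu_i>x$.

Let $\mathbb Q$ be the law after replacing $\nu_i$ by $q_i$ for $i\in J'$, and let $E=\{\mathcal R_n>xL\}$. Outside $E$, the arms not in $S$ are pulled $n-O(L)$ times, and some $i\in J'$ has $T_i(n)\le u_iL$. So $\mathbb Q[E]\to1$ by (8).

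Let $\sigma$ be the first time the regret exceeds $xL$, or $n$ if there is none. Then

$$\sum_{i\in J'}k_iT_i(\sigma)\le\frac{2s}{Y}\big(xL+\max_i\Delta_i\big).$$

Since $2sx/Y<s$, Lemma 5 gives $\mathbb P[E]>\delta^s$ for small $\delta$.

*Part (c).* As in [12], we use the optimality of the algorithm on a different instance. Choose pairs satisfying (9) with $\sum_{i\in J}\Delta_iu_i>x$. If $u_iD(\nu_i)\le1$, we leave arm $i$ unchanged. For any other $i\in J$, put $z_t=(1-t)q_i+t\nu_i$. The function $t\mapsto D(z_t)$ is continuous on $[0,1]$, for the following two reasons.

- For $t'$ near $t$ we have $z_{t'}\ge(1-\varepsilon)z_t$. So (5) gives lower semicontinuity.
- If $R(p)<R_\star$, then $p'=(1-\varepsilon)p+\varepsilon z_{1/2}$ also has risk below $R_\star$ for small $\varepsilon$. The map $t\mapsto\mathrm{KL}(z_t,p')$ is finite and continuous, because the densities $dz_t/dp'$ are uniformly bounded. By (4), $D(z_t)$ is the infimum of these maps, so it is upper semicontinuous.

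Hence $u_iD(z_t)=1$ for some $t\in(0,1)$. We replace $\nu_i$ by this $z_t$. By convexity, $\mathrm{KL}(z_t,\nu_i)\le k_i$. Also $z_t$ is mutually absolutely continuous with $\nu_i$, and $D(z_t)>0$. Regularity therefore gives $R(z_t)>R_\star$.

The new instance has the same optimal arms and is again regular. Let $\mathbb Q$ be its law. Its own constants $N_i(0)$ are at least $u_i$ for $i\in J$, with equality for the changed arms.

For $\eta>0$, let $E$ be the event that $T_i(n)>(1-\eta)u_iL$ for all $i\in J$ and $T_i(n)\le(1+\eta)u_iL$ for all changed arms. By part (a), and because the algorithm is optimized, $\mathbb Q[E]\to1$. If $\eta$ is small, then $E$ implies $\mathcal R_n>xL$, and $(1+\eta)\sum_iu_ik_i<s$. Lemma 5 with $\sigma=n$ completes the proof. ∎

**Proof (Example 2).** Arm 3 is a point mass, so $N_3(a)=1/\ln2$ for all $a$. The Bernoulli distribution with mean $5/8$ has divergence below $1/25$ from both $\nu_1$ and $\nu_2$. Hence $N_2(1)\ge25$ and $C_1\ge25+10^5/\ln2$.

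The algorithm first pulls arm 2 exactly $m=\lceil20L\rceil$ times.

- If the average is at least $2/3$, it runs KL-LCB with parameter $\delta$, answering the first $m$ requests for arm 2 with the stored samples.
- Otherwise it pulls arm 2 another $\lceil400L\rceil$ times, and raises an *alarm* if their average is at least $0.7$. It then runs KL-LCB on fresh samples, with parameter $\delta^{49/50}$ after an alarm and $\delta$ otherwise.

An alarm requires the second average to exceed the first by $1/30$. By Hoeffding's inequality, this has probability at most $e^{-m/900}\le\delta^{1/45}$ on every instance. Since $1/45+49/50>1$, Theorem 2 shows that the algorithm is reliable.

Now consider the given instance. In the first branch, Pinsker's inequality gives $D(\hat\nu_{2,m})\ge1/18>\beta_m/m$ for small $\delta$. On the event in (A), arm 2 is therefore never pulled again, and arm 3 is pulled at most $(1+o(1))L/\ln2$ times. The regret is then at most $(C_1-5+o(1))L$.

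The second branch ends without an alarm with probability at most $\delta^2$, again by Hoeffding's inequality. After an alarm, Theorem 1 bounds the regret by $(421+0.98\,C_1)L<(C_1-4)L$, except with conditional probability $\delta^{49/50}$. The total failure probability is at most $\delta/2+o(\delta)$. ∎

**Proof (Lemma 3).** Fix $m$. Write $X_{i,j}=\psi(U_j)$, with $\psi:[0,1]\to[0,1]$ nonincreasing and the $U_j$ independent and uniform. Let $U_{(0)}=0$ and let $U_{(1)}<\dots<U_{(m)}$ be the order statistics. Let $g$ be the greatest convex minorant of $j\mapsto U_{(j)}$.

Let $p'$ put mass $w_j=g(j)-g(j-1)$ at $U_{(j)}$, and the remaining mass at 1. Then $p'([0,u])\le u$ for all $u$, so the image $p$ of $p'$ under $\psi$ satisfies $p\preceq\nu_i$. By data processing,

$$m\,\mathrm{KL}(\hat\nu_{i,m},p)\le Z:=-\sum_{j\le m}\ln(mw_j).$$

Represent $U_{(j)}=(\xi_1+\dots+\xi_j)/\Gamma$, where the $\xi_j$ are independent standard exponentials and $\Gamma=\xi_1+\dots+\xi_{m+1}$. For a fixed composition $m=n_1+\dots+n_J$, let $G_1,\dots,G_J$ be the sums of the $\xi_j$ over the consecutive blocks, and put

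$$Y_k=G_k-n_k-n_k\ln(G_k/n_k)\ge0.$$

The Chernoff bound on both tails of $G_k$ gives $\mathbb P[Y_k>y]\le2e^{-y}$. So for $t\in(0,1)$, both $\mathbb E e^{tY_k}$ and $\mathbb Ee^{t\xi_{m+1}}$ are at most $c=2/(1-t)$.

Suppose that the blocks are the maximal linear pieces of $g$. Then $G_1/n_1<\dots<G_J/n_J$, and

$$Z=\sum_kn_k\ln(n_k/G_k)+m\ln(\Gamma/m)\le\xi_{m+1}+\sum_kY_k.$$

We sum the expectation of $\exp(t\xi_{m+1}+t\sum_kY_k)$ on this ordering event over all compositions. There are at most $m^J/J!$ compositions with $J$ parts. Permuting the parts is a bijection on them, and the $J!$ orderings of the ratios are disjoint events. Averaging over permutations therefore gains a further factor $1/J!$. Thus

$$\mathbb Ee^{tZ}\le c\sum_{J\ge1}\frac{(cm)^J}{(J!)^2}\le c\,e^{2\sqrt{cm}}.$$

Take $y=(L+m)^{1/3}$ and $t=1-1/(2y)$. Then $c=4y$, $2\sqrt{cm}\le4y^2$ and $t\beta_m\ge L+7.5y^2$. Using $e^{3.5y^2}\ge16y^7$, we get

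$$\mathbb P[Z\ge\beta_m]\le4y\,e^{-3.5y^2}\delta\le\frac{\delta}{4m^2}.$$

The sum over $m$ is less than $\delta/2$. ∎

**Proof (Theorem 4).** We check the conditions of Lemma 4. Let $j$ be an optimal arm.

*Monotone $R$, condition (A).* Take $r'=r$. For $r>R_\star$, the condition follows from Lemma 3. Now let $r=R_\star$ on a regular instance. Fix $m$, take $p\preceq\nu_j$ from Lemma 3, and let $y$ be the largest of the $m$ samples. Note that $\nu_j([y,1])\ge p(\{y\})>0$.

Let $\tilde p$ be $(1-\varepsilon)$ times the restriction of $p$ to $[0,y]$, with the missing mass placed at 0. For small $\varepsilon$ we still have $m\,\mathrm{KL}(\hat\nu_{j,m},\tilde p)<\beta_m$. For $0<z\le y$,

$$\tilde p([z,1])\le\nu_j([z,1])-\varepsilon\,\nu_j([y,1]).$$

So $\tilde p\preceq p'$ for every $p'$ close enough to $\nu_j$ in total variation. By regularity, one such $p'$ has risk below $R_\star$. Hence $\ell_{j,m}<R_\star$.

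*Monotone $R$, condition (B).* First, $q_0\preceq q_1$ implies $D_r(q_0)\le D_r(q_1)$. Indeed, some Markov kernel that only moves mass downwards maps $q_1$ to $q_0$. Applied to any $p$, it increases neither the risk nor the divergence.

Let $q\in\overline{\{D_r\le\kappa\}}$ have distribution function $\Phi$, and let $\eta\in(0,1)$. Setwise convergence implies uniform convergence of distribution functions. So some $q_1$ with $D_r(q_1)\le\kappa$ has distribution function at most $\Phi+\eta$.

Let $q_0$ and $q'$ have distribution functions $\min\{\Phi+\eta,1\}$ and $\min\{\Phi/(1-\eta),1\}$ on $[0,1]$. Then $q_0\preceq q_1$, so $D_r(q_0)\le\kappa$. As measures, both $q_0$ and $q$ are at least $(1-\eta)q'$. By (5),

$$D_r(q')\le\frac{\kappa+h(\eta)}{1-\eta},\qquad\mathrm{KL}(q',\nu_i)\le\frac{\mathrm{KL}(q,\nu_i)+h(\eta)}{1-\eta}.$$

Taking $\eta$ small gives (B). This proves the first claim for monotone $R$, and also (a).

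*Weakly continuous $R$.* Take $R_\star<r'<r$. Convergence of all moments implies weak convergence on $[0,1]$. So for some $d$, every $p$ with the same first $d$ moments as $\nu_j$ has $R(p)<r'$. For small $\delta$ we have $\ln(2e/\delta)+d\ln(m+1)\le\beta_m$ for all $m$. Thus Lemma 1 gives (A).

For (B), let $q\in\overline{\{D_{r'}\le\kappa\}}$ and $\kappa'>\kappa$. The subnet argument in the proof of Theorem 1 gives a $p$ with $\mathrm{KL}(q,p)\le\kappa'$ and, by continuity, $R(p)\le r'<r$. So $D_r(q)\le\kappa$, and $q'=q$ works.

*Part (b).* For $i\in S$ and rational $a>0$, the function $r\mapsto N_i(a,r)$ is nondecreasing. All these functions are therefore right-continuous outside one countable set. Suppose that $R_\star$ is outside it. By (2), $N_i(s,r)\to N_i(s)$ as $r\downarrow R_\star$.

In the definition of $C_s(r)$, round each $a_i$ up to a positive multiple of a rational $\eta>0$. Only finitely many allocations result, so

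$$\lim_{r\downarrow R_\star}C_s(r)\le C_{s+K\eta}\le(1+K\eta/s)\,C_s.$$

Letting $\eta\to0$ shows that the limit is $C_s$. The first claim, applied with $r$ close to $R_\star$, now gives (b). ∎
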